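# Existence of epi-convergent discretizations of stochastic programs with non-nested information

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic programs are usually discretized by replacing the probability measure by a finitely supported one. This paper determines when that can be done consistently if each decision depends on its own observation, so that the information need not be nested. The programs are convex, with bounded decisions and Borel data, and the discretizations may be random. For bounded costs on a product of fixed decision sets, the best lower bound obtainable from unbiased discretizations equals the optimal value over policies that need not be measurable. A dichotomy follows. Either one discretization scheme makes the first-stage objectives of all programs epi-converge in probability, or there is one linear program whose value every finitely supported measure underestimates by a fixed amount. If the noise has a density on $\mathbb R^d$, the first alternative holds for all linear observations, through an explicit procedure based on quadratures. For generic smooth sensors, of which each decision sees fewer than $d$, it holds if and only if there are at most $d$ sensors. For Lipschitz programs with linear observations and a bounded, compactly supported density of bounded variation, accuracy $\varepsilon$ requires order $\varepsilon^{-d}$ scenarios. This many suffice when the observation coefficients are algebraic numbers, but not in general.

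**Keywords** Stochastic programming · Discretization · Epi-convergence · Information structure · Amenability

**Mathematics Subject Classification** 90C15 · 49M25 · 90C25 · 93A14

## 1 Introduction

Scenario models are the main computational tool of stochastic programming. Their theory has been built for a single decision maker who forgets nothing. Many decision problems are not of that kind. The units of an organization act on different signals, as in Radner [21]. Reports are shared with a delay, and decision rules are often required to depend on the current state only.

We consider a model that covers these situations. Let $P$ be a probability measure on a Borel set $\Xi\subset\mathbb R^d$. For $k=0,\dots,K$, a decision $x_k\in\mathbb R^{n_k}$ is taken after observing $h_k(\xi)$, where $h_k$ is a Borel map into a Euclidean space. The map $h_0$ is constant, so $x_0$ is a *first-stage* decision. We call $(P,h_0,\dots,h_K)$ the *information structure* and write $\mathcal F_k=\sigma(h_k)$. The stochastic program is

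$$\operatorname*{minimize}_{x\in\mathcal N(P)}\quad E^Pf(x(\xi),\xi). \tag{$SP(P)$}$$

Here $f$ is a convex normal integrand [23, Chap. 14] on $\mathbb R^n\times\Xi$, with $n=n_0+\dots+n_K$. The space $\mathcal N(P)$ consists of the essentially bounded $x=(x_0,\dots,x_K)$ for which each $x_k$ has an $\mathcal F_k$-measurable version. Multistage programs are the *nested* case $\mathcal F_0\subset\dots\subset\mathcal F_K$.

Replacing $P$ by $Q=\sum_iq_i\delta_{\xi^i}$ gives the finite-dimensional problem

$$\operatorname{minimize}\ \sum_iq_if(x^i,\xi^i)\quad\text{subject to}\quad x^i_k=x^j_k\ \text{ if }\ h_k(\xi^i)=h_k(\xi^j). \tag{$SP(Q)$}$$

The information constraints now act only through exact coincidences of observations. For each $k$, the scenarios must therefore fall into groups that share the value of $h_k$ and resemble the conditional distribution. In the nested case a tree does this. In general, all these groupings must be realized on one finite set, and it is not clear that such a set exists.

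The nested case has been studied since Olsen [16]. Pennanen [17] gave conditions for epi-convergence, and he showed in [18] that products of integration quadratures satisfy them for a large class of time series models. Conditional sampling was analyzed by Shapiro [25]. For stability and error estimates see Heitsch, Römisch and Strugarek [8], Pflug and Pichler [19,20], and Heitsch, Leövey and Römisch [7].

For general measurability constraints, Carpentier, Chancelier and De Lara [4] and Saldi, Yüksel and Linder [24] obtain finite models by quantizing the observations as well. This changes the information. It can destroy feasibility, for example under the constraint $x_k=h_k(\xi)$, and it forfeits the statistical lower bounds that sampling provides [12,25]. We know of no earlier work that determines when replacing the measure alone is enough.

This paper answers that question with the following results.

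- For bounded costs on a product set, unbiased scenario methods can reach exactly the value of the problem *without the measurability requirement on policies*. A consistent discretization exists if and only if dropping that requirement never helps. Otherwise a single linear program defeats every finite scenario model (Theorem 2).
- If $P$ has a density, every system of linear observations can be discretized by quadratures (Theorem 3). For Lipschitz programs and regular densities, the number of scenarios needed depends on the arithmetic nature of the coefficients (Theorem 4).
- If $P$ has a density and each decision sees fewer than $d$ of $m$ generic smooth sensors, discretization is possible exactly when $m\le d$ (Theorem 5).
- If each decision sees $\xi$ up to a finite group of symmetries of $P$, and the group they generate acts freely, discretization is possible exactly when that group is amenable (Theorem 6).

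The scope of these results has three limits. Convexity and bounded decisions are assumed throughout. Epi-convergence refers to the first-stage objectives and holds in probability; randomization is what lets us dispense with continuity and constraint qualifications. In the transcendental case of Theorem 4, the upper and lower bounds do not match.

Section 2 gives a criterion for epi-convergence, and Sect. 3 gives examples of information structures. Section 4 states the main theorem and the discretization procedure. Nonlinear observations are treated in Sect. 5, and the longer proofs are in Sect. 6.

## 2 Epi-convergent discretizations

Let $v(Q)$ be the optimal value of $(SP(Q))$. The *first-stage objective* $F_Q(x_0)$ is the optimal value when $x_0$ is fixed.

**Assumption 1** *The integrand $f$ is bounded below by a $P$-integrable function of $\xi$, and there is a $\rho$ such that $f(x,\xi)=+\infty$ for $|x|>\rho$.*

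Constraints that depend on $\xi$ and couple the decisions are thus allowed.

A *discretization* is a random probability measure $Q=\sum_{i=1}^Nq_i\delta_{\xi^i}$ on $\Xi$, where $N$, $q_i$ and $\xi^i$ are random variables. Expectation over this randomness is denoted by $\mathbb E$. The value $v(Q)$ is a Borel function of the weights and scenarios. Indeed, once the coincidences among the $h_k(\xi^i)$ are fixed, it is the infimum of a normal integrand [23, Theorem 14.37].

We call $Q$ *unbiased* if $\mathbb EQ(B)=P(B)$ for all Borel sets $B$. A sequence $(P^\nu)$ of discretizations is *consistent* if $v(P^\nu)\to v(P)$ in probability for all dimensions $n_k$ and all $f$ satisfying Assumption 1. The information structure is *discretizable* if a consistent sequence exists.

An integrable Borel function $\varphi$ is *$k$-fair* if $E^P[\varphi\,|\,\mathcal F_k]=0$. It describes a bet from which decision $k$ cannot profit on average. Under a finitely supported measure $Q$, the best expected profit from stakes in $[-1,1]$ is

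$$\ell_k(Q,\varphi)=\sum_y\Big|\int_{\{h_k=y\}}\varphi\,dQ\Big|.$$

For vector-valued $\varphi$, we add this quantity over the components.

**Theorem 1** *Let $f$ satisfy Assumption 1.*

(a) *If $(P^\nu)$ is consistent, then every subsequence has a further subsequence along which $F_{P^\nu}$ epi-converges to $F_P$ almost surely. If $v(P)<\infty$ and $\epsilon^\nu\searrow0$, the distance from $\epsilon^\nu$-optimal first-stage solutions of $(SP(P^\nu))$ to $\operatorname{argmin}F_P$ tends to zero in probability.*

(b) *An unbiased sequence is consistent if and only if*

$$\mathbb E\,\ell_k(P^\nu,\varphi)\to0\quad\text{for all $k=0,\dots,K$ and all bounded $k$-fair }\varphi. \tag{1}$$

*In that case, if $v(P)<\infty$, then $\mathbb Ev(P^\nu)\le v(P)$ and $\mathbb E|v(P^\nu)-v(P)|\to0$.*

Condition (1) is a randomized relative of convergence in Hellwig's information topology [9]. The proof uses the nonanticipativity multipliers of Rockafellar and Wets [22].

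*Proof* Let $\mathcal N^2$ be the closure of $\mathcal N(P)$ in $L^2(P;\mathbb R^n)$, and let $I(x)=E^Pf(x(\xi),\xi)$. The functional $I$ is convex and bounded below. It is lsc by Fatou's lemma, hence weakly lsc, and it is infinite outside the weakly compact set $\{|x|\le\rho\text{ a.s.}\}$. It follows that $F_P$ and the convex function

$$\theta(w)=\inf\{I(x)\mid x-w\in\mathcal N^2\},\qquad w\in L^2,$$

are lsc.

(a) Adding the constraint $x_0\in B$, for a closed ball $B$, preserves Assumption 1. Thus $\inf_BF_{P^\nu}\to\inf_BF_P$ in probability. Along a further subsequence this holds almost surely for all rational balls. Both epi-limits at a point $x_0$ then equal the supremum of $\inf_BF_P$ over the rational balls with $x_0$ in their interior, which is $F_P(x_0)$. The claim about solutions follows because all domains lie in a fixed compact set.

(b) If $f=x_k\varphi(\xi)$ with $x_k\in[-1,1]$, then $v(P)=0$ and $v(P^\nu)=-\ell_k(P^\nu,\varphi)$. This proves necessity.

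Assume (1). Unbiasedness gives $\mathbb E\ell_k(P^\nu,\varphi)\le E^P|\varphi|$ for every integrable scalar $\varphi$. By truncating and recentering, (1) therefore extends to all $k$-fair functions. For $k=0$ this says that $E^{P^\nu}g\to E^Pg$ in mean for every integrable $g$.

Let $x\in\mathcal N(P)$ have finite cost, and choose an $\mathcal F_k$-measurable version of each $x_k$. Then

$$v(P^\nu)\le E^{P^\nu}f(x(\xi),\xi).$$

The right side has expectation $I(x)$ and converges to $I(x)$ in mean.

For the opposite bound, fix a real number $\alpha<v(P)=\theta(0)$. There is a $\varphi\in L^2$ with $\theta(w)\ge\alpha+E^P[\varphi\cdot w]$ for all $w$. If $\theta\equiv+\infty$ we take $\varphi=0$. Otherwise, the invariance of $\theta$ under translations by $\mathcal N^2$ forces $\varphi\perp\mathcal N^2$. In both cases each $\varphi_k$ is $k$-fair. Put

$$\beta(\xi)=\inf_x\{f(x,\xi)-\varphi(\xi)\cdot x\}.$$

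This function has an integrable lower bound, and the infimum is attained by a measurable $x(\xi)$ with $|x|\le\rho$. Hence $E^P\beta=I(x)-E^P[\varphi\cdot x]\ge\alpha$. For every constant $M$,

$$v(P^\nu)\ge E^{P^\nu}\min\{\beta,M\}-\rho\sum_k\ell_k(P^\nu,\varphi_k).$$

The right side converges in mean to $E^P\min\{\beta,M\}$. Letting $M\to\infty$ and $\alpha\nearrow v(P)$ completes the proof. □

## 3 Time series models with non-nested information

*Example 1* (Nested information) Suppose $\mathcal F_0\subset\dots\subset\mathcal F_K$. Sample $h_1(\xi),\dots,h_K(\xi)$ and finally $\xi$ from the successive conditional distributions, with $\nu$ branches at each node. This is unbiased. The subtrees below a node are conditionally independent, so $\mathbb E\ell_k(P^\nu,\varphi)\le\|\varphi\|_\infty/\sqrt\nu$ for bounded $k$-fair $\varphi$. Every nested structure is therefore discretizable.

*Example 2* (Linear observations) Let $\xi$ be the path of a conditionally Gaussian time series with nonsingular volatility matrices, such as the VAR, VARMA and GARCH models in [18]. Then $\xi$ has a density. Observations $h_k(\xi)=H_k\xi$, with matrices $H_k$, describe selected or delayed components, levels of a differenced series, moving averages and indices. They are typically not nested when there are several agents or when memory is limited. A small instance has three decisions that see $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$.

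Volatility variables reveal squares of innovations but not their signs. The next example shows what observations of this kind can do.

*Example 3* (Arbitrage on finite scenario sets) Let $\xi$ be standard Gaussian in $\mathbb R^3$, and let

$$a_1=(-1,1,1),\quad a_2=(1,-1,1),\quad a_3=(1,1,-1),\qquad h_k(\xi)=\big(a_k\times\xi,\ (a_k\cdot\xi)^2\big).$$

Agent $k$ knows everything except the sign of $a_k\cdot\xi$, and stakes $x_k\in[-1,1]$ on that sign. By symmetry each bet is fair, so the total gain $\sum_kx_k\operatorname{sgn}(a_k\cdot\xi)$ has mean zero under every policy in $\mathcal N(P)$. Nevertheless, *on every finite set $S$ that avoids the three planes $a_k\cdot\xi=0$, some admissible policy gains at least $1$ in every scenario.*

To see this, let $r_k=I-\frac23a_ka_k^T$. The level sets of $h_k$ are the sets $\{\xi,r_k\xi\}$. We have $3r_k\equiv a_ka_k^T\pmod 3$ and $a_j\cdot a_k=-1$ for $j\ne k$. If $w$ is a product of $l\ge1$ of these reflections with no two consecutive factors equal, then $3^lw\equiv\pm a_ia_j^T\not\equiv0$, so $w\neq I$. Thus $r_k^2=I$ are the only relations among the reflections. This fact is classical; see Mason [13].

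Form a graph on $\mathbb R^3\setminus\{0\}$ whose edges are the two-point level sets. A word that fixes $\xi$ traces a closed walk from $\xi$, if steps that do not move the point are ignored. Since the only relations correspond to backtracking, the stabilizer of $\xi$ maps onto the fundamental group of the component of $\xi$. The stabilizer embeds in $O(2)$, so it is solvable. A solvable free group has rank at most one, so each component contains at most one cycle.

The finitely many edges that meet $S$ can therefore be assigned injectively to endpoints. On each such edge, choose the stake $\pm1$ that loses at the assigned endpoint and wins at the other. Every point of $S$ then wins at least two of its three bets.

The strategy is a Ponzi flow on a nonamenable graph, in the sense of Block and Weinberger [2]. Simon and Tomkowicz [26] used nonamenability in a related way to construct a Bayesian game without measurable approximate equilibria.

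## 4 Discretization procedures

We first settle when a consistent procedure exists. Call $f$ *bounded* if it is finite exactly on $X\times\Xi$ and bounded there, where $X=X_0\times\dots\times X_K$ is a product of nonempty compact convex sets. For such $f$, let $v_*(P)$ be the infimum of $E^Pu$ over the bounded Borel functions $u$ for which there exist maps $z_k$ into $X_k$, *not necessarily measurable*, with

$$f\big(z_0(h_0(\xi)),\dots,z_K(h_K(\xi)),\xi\big)\le u(\xi)\qquad\forall\xi\in\Xi. \tag{2}$$

In other words, $v_*(P)$ is the least outer expectation of the cost over arbitrary policies. Clearly $v_*(P)\le v(P)$. The following is the main result.

**Theorem 2** *Consider any information structure.*

(a) *For every bounded $f$, the infimum defining $v_*(P)$ is attained, and*

$$\sup\{\mathbb E\,v(Q)\mid Q\text{ is an unbiased discretization}\}=v_*(P).$$

(b) *The following are equivalent.*

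1. *The structure is discretizable.*
2. *There is a consistent sequence of unbiased discretizations.*
3. *$v_*(P)=v(P)$ for every bounded $f$.*
4. *There is no bounded $f$, affine in $x$ on $X=[-1,1]^n$, such that $v(P)>0$ while $v(Q)\le0$ for every finitely supported probability measure $Q$.*

*Proof* See Sect. 6.

When the conditions fail, the program in condition 4 defeats even those scenario models that are designed for it, whatever their size. Example 3 gives such a program: subtract the total gain from the function that equals $1$ off the three planes and $-3$ on them.

For linear observations the conditions hold, and the discretizations can be written down. Let $h_k(\xi)=H_k\xi$ with $H_0=0$, and let $P$ have a Lebesgue density $p$, taken to vanish outside $\Xi$. Put $V_k=\ker H_k$ and $d_k=\dim V_k$. Let the columns of $A_k$ be a basis of $V_k$, and let $U_k$ be the uniform distribution on $(0,1)^{d_k}$. Indices with $d_k=0$ are omitted below.

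**Discretization procedure**

1. Choose finitely supported probability measures $U_k^\nu$ on $(0,1)^{d_k}$ and a number $R^\nu>0$. Write $U_0^\nu\times\dots\times U_K^\nu=\sum_iu_i\delta_{\omega^i}$ and $T\omega=R^\nu\sum_kA_k\omega_k$.
2. Draw $\xi^*$ from $P$ and, independently, $\omega^*$ from $\sum_iu_i\delta_{\omega^i}$.
3. Let $\xi^i=\xi^*+T(\omega^i-\omega^*)$ and
$$P^\nu=\frac{\sum_iu_ip(\xi^i)\delta_{\xi^i}}{\sum_iu_ip(\xi^i)}.$$

As in [18], the scenarios come from a product of quadratures. There the product is transported by a bijection. Here $T$ is in general many-to-one, which allows every decision to have its own block of variables that it cannot observe. Placing one exact sample at a random position of a window and reweighting is a device from Markov chain Monte Carlo; see Neal [15].

**Theorem 3** *Let $P$ have a density and let the observations be linear. Assume that $R^\nu\to\infty$ and $R^\nu W_1(U_k^\nu,U_k)\to0$ for all $k$, where $W_1$ is the Wasserstein distance. Then $(P^\nu)$ is unbiased and consistent.*

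*Proof* See Sect. 6.

Suitable numbers $R^\nu$ exist whenever $U_k^\nu\to U_k$ weakly, so any convergent quadratures can be used.

We next ask how many scenarios are needed. Take $\Xi=\mathbb R^d$. A *Lipschitz program* has a bounded integrand $f$ with $|f|\le1$ on $X\times\Xi$ such that $f(x,\cdot)$ is 1-Lipschitz for all $x\in X$. The dimensions $n_k$ are unrestricted. Let $N(\varepsilon)$ be the least $N$ for which some discretization with at most $N$ scenarios satisfies $\mathbb E|v(Q)-v(P)|\le\varepsilon$ for all Lipschitz programs.

**Theorem 4** *Let the observations be linear, and let $P$ have a bounded, compactly supported density of bounded variation. There are constants $c,C>0$, depending only on $P$ and the $H_k$, such that the following hold for small $\varepsilon$.*

(a) $c\,\varepsilon^{-d}\le N(\varepsilon)\le C\varepsilon^{-d-2(d_1+\dots+d_K)}$.

(b) *If the $H_k$ can be chosen to have algebraic entries in some linear coordinates on $\mathbb R^d$, then $N(\varepsilon)\le C\varepsilon^{-d}$.*

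(c) *If $d=2$ and four of the $V_k$ are distinct lines with a transcendental cross-ratio, then*
$$N(\varepsilon)\ge c\,\varepsilon^{-2}\exp\big(c\sqrt{\log(1/\varepsilon)}\big).$$

*Proof* See Sect. 6.

Any three distinct lines through the origin of the plane can be made rational by a linear map. For $d=2$, we therefore have $N(\varepsilon)=O(\varepsilon^{-2})$ if and only if all cross-ratios of the lines $V_k$ are algebraic.

## 5 Applications

### 5.1 Generic smooth observations

Let $s=(s_1,\dots,s_m):\mathbb R^d\to\mathbb R^m$ be a collection of *sensors*. For $k\ge1$, let $h_k=(s_i)_{i\in I_k}$, where

$$|I_k|<d\quad\text{and}\quad I_1\cup\dots\cup I_K=\{1,\dots,m\}. \tag{3}$$

We allow some sensors to be fixed coordinates. For a given $j$ with $0\le j\le\min\{d,m-1\}$, write $s(\xi)=(\xi_1,\dots,\xi_j,g(\xi))$.

**Theorem 5** *Assume* (3). *There is a residual, hence dense, set of maps $g$ in $C^\infty(\mathbb R^d,\mathbb R^{m-j})$ with the Whitney topology for which the following hold for every $P$ with a density.*

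(a) *If $m\le d$, the structure is discretizable.*

(b) *If $m>d$, it is not. More precisely, for every $\eta>0$ there is a bounded $f$, continuous on $X\times\mathbb R^d$ and piecewise linear in $x$, with $X_0=[0,1]$, such that:*

- *$v(P)\ge\frac12-\eta$, and every optimal first-stage solution of $(SP(P))$ satisfies $x_0\ge1-2\eta$;*
- *for every finitely supported $Q$, we have $v(Q)=0$, and the only optimal first-stage solution of $(SP(Q))$ is $x_0=0$.*

For instance, the observations $\xi_1$, $\xi_2$, $\xi_1+\xi_2$ are discretizable by Theorem 3. An arbitrarily small smooth perturbation of the third one puts them in case (b). The proof shows that a generic system has too few coincidences. A related role is played by closed paths in the theory of linear superpositions [10].

*Proof* We use the jet and multijet transversality theorems [6, Chap. II, Theorems 4.9 and 4.13]. They state that the (multi)jet of a generic map is transversal to any countable family of submanifolds of the (multi)jet space. In particular, the preimage of each submanifold is empty or has the same codimension.

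Apply this first to the rank strata of the Jacobian. For generic $g$ and every $I$ with $|I|\le d$, the map $(s_i)_{i\in I}$ is then a submersion outside a Lebesgue null set.

Next, fix $N$ and partitions $\Pi_1,\dots,\Pi_m$ of $\{1,\dots,N\}$. For distinct points $\xi^1,\dots,\xi^N$, require that $s_i(\xi^a)=s_i(\xi^b)$ whenever $a$ and $b$ lie in the same block of $\Pi_i$. These equations define a submanifold of codimension $\sum_i(N-|\Pi_i|)$ in the space of $N$-fold 0-jets. For generic $g$ they have no solution if this codimension exceeds $Nd$. Hence

$$\sum_{i=1}^m|s_i(S)|\ge(m-d)|S|\qquad\text{for every finite }S\subset\mathbb R^d. \tag{4}$$

(a) The vector $y=s(\xi)$ has a density. We may represent $\xi=G(y,\omega)$, where $G$ is Borel, $\omega$ is uniform on $(0,1)$ and independent of $y$, and $s(G(y,\omega))=y$ almost surely. The observations are linear in $(y,\omega)$, so Theorem 3 applies in these variables. The images of the resulting discretizations under $G$ are unbiased. They satisfy (1) because $\varphi\circ G$ is $k$-fair whenever $\varphi$ is.

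(b) Cover $\mathbb R^d$ by the closed cubes of side $1/l$ that tile $[-l,l]^d$, together with the closure of the complement of $[-l,l]^d$. For each set $B$ of this cover, put $\psi_B=(1-l\operatorname{dist}(\cdot,B))_+$, and let $\psi$ be the vector of these functions. At every point some $\psi_B$ equals $1$.

Since $|I_k|<d$, the coarea formula shows that the conditional distributions given $h_k$ are almost surely atomless. By dominated convergence we can choose $l$ so that

$$E^P\max_BE^P[\psi_B\,|\,\mathcal F_k]\le\eta/m,\qquad k=1,\dots,K.$$

For each sensor $i$, choose a $k$ with $i\in I_k$, and let decision $k$ include a probability vector $w_i$ indexed by the cover. Define

$$f=\tfrac12x_0+\Big(1-x_0-\sum_{i=1}^mw_i\cdot\psi(\xi)\Big)_+.$$

Under $P$, every policy has $E^P[w_i\cdot\psi]\le\eta/m$. Thus $F_P(x_0)\ge1-\frac12x_0-\eta$, while $F_P(1)=\frac12$. This proves the first claim.

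Let $S$ be the support of $Q$. Inequality (4) holds for all subsets of $S$, and $m-d\ge1$. By Hall's marriage theorem, we can assign to each $\xi\in S$ a pair $(i,s_i(\xi))$ so that different scenarios get different pairs. When sensor $i$ shows a value assigned to $\xi$, let $w_i$ select a set $B$ containing $\xi$. At other values choose $w_i$ arbitrarily. This policy is admissible and gives $\sum_iw_i\cdot\psi\ge1$ on $S$. Hence $F_Q(x_0)=\frac12x_0$. □

### 5.2 Observations up to a symmetry

A countable group $\Gamma$ is *amenable* if it has finite subsets $\Phi^\nu$ with $|\tau\Phi^\nu\triangle\Phi^\nu|/|\Phi^\nu|\to0$ for all $\tau\in\Gamma$. Equivalently, it carries probability measures that are asymptotically invariant in total variation. Solvable groups are amenable; see [28].

**Theorem 6** *Let $\Gamma$ be a countable group of Borel bijections of $\Xi$, generated by subgroups $\Gamma_1,\dots,\Gamma_K$, and let each $h_k$ be $\Gamma_k$-invariant.*

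(a) *Suppose that $\Gamma$ is amenable and preserves a $\sigma$-finite measure $\mu$ with $P\ll\mu$. Suppose also that every $\Gamma_k$-invariant element of $L^\infty(\mu)$ has an $\mathcal F_k$-measurable version. Then the structure is discretizable.*

(b) *Suppose that the $\Gamma_k$ are finite and that the level sets of $h_k$ are the $\Gamma_k$-orbits. Suppose also that $\Gamma$ preserves $P$ and acts freely outside a null set. Then the structure is discretizable if and only if $\Gamma$ is amenable.*

*Proof* See Sect. 6.

Part (a) covers any number of range observations $h_k(\xi)=|\xi-c_k|$ in the plane, when $P$ has a density. One takes $\Gamma_k$ to be generated by an irrational rotation about $c_k$, and uses the solvability of the group of planar motions. Part (b) applies to a standard Gaussian vector observed modulo finite groups of orthogonal matrices, as in Example 3.

## 6 Proofs of Theorems 2, 3, 4 and 6

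The following consequence of Kellerer's duality theory [11] is contained in [1, Proposition 2.1].

**Lemma 1** *Let $B\subset\Xi^N$ be a Borel set that is null for every probability measure whose $N$ marginals equal $P$. Then there is a $P$-null Borel set $Z$ such that every point of $B$ has a coordinate in $Z$.*

*Proof of Theorem 2* (a) Denote the supremum by $\bar v$. If $u$ satisfies (2), then $v(Q)\le E^Qu$ for every finitely supported $Q$, because measurability is no restriction on a finite set. Thus $\bar v\le v_*(P)$. It remains to find a $u$ satisfying (2) with $E^Pu\le\bar v$.

Let $|f|\le C$ on $X\times\Xi$. Extend $v$ by positive homogeneity to nonnegative finitely supported measures $q$. As an infimum of linear functions of $q$, it is superadditive. It also satisfies $|v(q)-v(q')|\le C\|q-q'\|$ in the total variation norm.

Let $\mathcal Q$ be the class of random nonnegative finitely supported measures $q$ whose mean measure has a density $g_q\in L^1(P)$. Define

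$$\Lambda(g)=\sup_{q\in\mathcal Q}\big\{\mathbb Ev(q)-C\|g-g_q\|_1\big\},\qquad g\in L^1(P).$$

Then $|\Lambda(g)|\le C\|g\|_1$, and $\Lambda$ is positively homogeneous. Adding independent members of $\mathcal Q$ shows that it is superadditive.

We claim that $\Lambda(1)\le\bar v$. Given $q\in\mathcal Q$, draw $\xi$ from $P$ and put

$$q'=\min\{1,1/g_q\}\,q+(1-g_q(\xi))_+\delta_\xi.$$

This has mean measure $P$, and $\mathbb E\|q'-q\|\le\|1-g_q\|_1$. Hence $\mathbb Ev(q)-C\|1-g_q\|_1\le\mathbb Ev(q')$. Now change the underlying probability by the density $\|q'\|$. Under the new probability, $q'/\|q'\|$ is an unbiased discretization with expected optimal value $\mathbb Ev(q')$. This proves the claim.

By the Hahn–Banach theorem there is a bounded Borel function $u$ with $E^Pu=\Lambda(1)$ and $E^P[ug]\ge\Lambda(g)$ for all $g$. In particular,

$$\mathbb E\int u\,dq\ge\mathbb Ev(q)\qquad\forall q\in\mathcal Q. \tag{5}$$

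Fix positive rationals $t_1,\dots,t_N$ and consider the Borel set

$$B=\Big\{(\xi^1,\dots,\xi^N)\ \Big|\ \sum_it_iu(\xi^i)<v\Big(\sum_it_i\delta_{\xi^i}\Big)\Big\}.$$

If $(\xi^1,\dots,\xi^N)$ is random with all marginals equal to $P$, then $q=1_B\sum_it_i\delta_{\xi^i}$ belongs to $\mathcal Q$. By (5), $B$ has probability zero. Lemma 1 gives a null set for each choice of $N$ and the $t_i$. Let $Z$ be the union of these countably many sets.

By continuity in the weights, $v(q)\le\int u\,dq$ for every finitely supported $q\ge0$ with $q(Z)=0$. Redefine $u=C$ on $Z$. Since $v(q)\le v(q|_{\Xi\setminus Z})+Cq(Z)$, the inequality now holds for all finitely supported $q\geq0$.

For a finite set $S$, apply the minimax theorem to $\int(f-u)\,dq$, with policies on $S$ on one side and probability measures $q$ on $S$ on the other. It gives a policy satisfying (2) on $S$. The set of all policies is a product of copies of the $X_k$, so it is compact, and each $\xi$ imposes a closed condition on it. Hence some policy satisfies (2) on all of $\Xi$.

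(b) The implications 2⇒1⇒4 are clear. The implications 2⇒3⇒4 follow from (a) and Theorem 1(b).

Assume 4. Let $\varphi_k$ be bounded vector-valued $k$-fair functions, and let $f=\sum_kx_k\cdot\varphi_k$ on the cube. Then $v(P)=0$ and $v(Q)=-\sum_k\ell_k(Q,\varphi_k)$. Let $u$ attain $v_*(P)$. The program with integrand $f-u$ has value $-E^Pu$ under $P$ and a nonpositive value under every finitely supported measure. By 4, $E^Pu\ge0$. By (a), there are unbiased $Q$ that make $\sum_k\mathbb E\ell_k(Q,\varphi_k)$ arbitrarily small.

For each $k$, choose a sequence of bounded $k$-fair functions that is $L^1$-dense among the $k$-fair functions. Choose an unbiased $P^\nu$ for which the sum above is at most $1/\nu$ when $\varphi_k$ consists of the first $\nu$ terms. Since $\mathbb E\ell_k(P^\nu,\varphi)\le E^P|\varphi|$, condition (1) follows. Theorem 1 gives 2. □

Theorems 3 and 6 rest on a common construction. Let a group of Borel bijections preserve a $\sigma$-finite measure $\mu$, and let $P=p\mu$. For a finitely supported probability $\sigma$ on the group, write $\sigma\zeta=\sum_\gamma\sigma(\gamma)\delta_{\gamma\zeta}$. Draw $\xi^*$ from $P$ and $\gamma^*$ from $\sigma$ independently, and put $\zeta=(\gamma^*)^{-1}\xi^*$. Let $Q_\sigma$ be the normalization of the measure $p\cdot\sigma\zeta$. Finally, define

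$$L_k^\sigma(g)=\int\ell_k(\sigma\zeta,g)\,\mu(d\zeta),\qquad g\in L^1(\mu).$$

**Lemma 2** *The discretization $Q_\sigma$ is unbiased. Let $\mathcal G\subset L^1(\mu)$ be a family whose annihilator in $L^\infty(\mu)$ contains only functions with $\mathcal F_k$-measurable versions. If $L_k^{\sigma^\nu}(g)\to0$ for all $g\in\mathcal G$, then $\mathbb E\ell_k(Q_{\sigma^\nu},\varphi)\to0$ for every $k$-fair $\varphi$.*

*Proof* The $\mu$-density of $\zeta$ is $\sum_\gamma\sigma(\gamma)p(\gamma\zeta)$, which is also the normalizing constant of $Q_\sigma$. The two cancel, and we get

$$\mathbb EQ_\sigma(B)=\sum_\gamma\sigma(\gamma)\int(p1_B)(\gamma\zeta)\,\mu(d\zeta)=P(B),\qquad \mathbb E\ell_k(Q_\sigma,\varphi)=L_k^\sigma(p\varphi).$$

The $L_k^\sigma$ are seminorms bounded by $\|\cdot\|_1$. They therefore tend to zero on the closed span of $\mathcal G$. If $\varphi$ is $k$-fair, then $p\varphi$ is annihilated by all bounded $\mathcal F_k$-measurable functions. By the Hahn–Banach theorem it lies in that span. □

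*Proof of Theorem 3* We have $P^\nu=Q_{\sigma^\nu}$, where the group consists of the translations, $\mu$ is Lebesgue measure, and $\sigma^\nu$ is the image of the product quadrature under $T$. If $d_k=0$, the $k$-fair functions vanish almost everywhere and (1) is trivial.

Otherwise, note that $h_k(\zeta+T\omega)$ does not depend on $\omega_k$. The triangle inequality in the other blocks gives

$$L_k^{\sigma^\nu}(g)\le\Big\|\int g(\cdot+R^\nu A_k\omega_k)\,U_k^\nu(d\omega_k)\Big\|_1.$$

Let $\mathcal G$ consist of the directional derivatives $g=\partial_a\chi$, where $\chi\in C_c^\infty$ and $a$ is a column of $A_k$. Its annihilator consists of the bounded functions of $H_k\xi$. Replacing $U_k^\nu$ by $U_k$ and then integrating along $a$, we obtain

$$L_k^{\sigma^\nu}(g)\le R^\nu\|A_k\|\,W_1(U_k^\nu,U_k)\,\|\nabla g\|_1+2\|\chi\|_1/R^\nu\to0.$$

Lemma 2 and Theorem 1 complete the proof. □

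*Proof of Theorem 6* (a) Let $\sigma^\nu$ be uniform on $\Phi^\nu$. For $k\ge1$, let $\mathcal G$ consist of the functions $\chi\circ\tau-\chi$ with $\tau\in\Gamma_k$ and $\chi\in L^1(\mu)$. Its annihilator is the space of $\Gamma_k$-invariant functions. Since $h_k(\tau\gamma\zeta)=h_k(\gamma\zeta)$, terms cancel within each level set, and

$$L_k^{\sigma^\nu}(\chi\circ\tau-\chi)\le\frac{|\tau\Phi^\nu\triangle\Phi^\nu|}{|\Phi^\nu|}\|\chi\|_1\to0.$$

Let $P^\nu$ be the average of $\nu$ independent copies of $Q_{\sigma^\nu}$. Condition (1) holds for $k\ge1$ by Lemma 2 and the convexity of $\ell_k(\cdot,\varphi)$. It holds for $k=0$ by independence.

(b) A Borel function that is constant on the level sets of $h_k$ is $\mathcal F_k$-measurable, by Lusin's separation theorem. Sufficiency thus follows from (a) with $\mu=P$.

Conversely, let the structure be discretizable. By Theorems 1 and 2, there is an unbiased sequence satisfying (1). Its members are almost surely carried by the invariant set $\Xi'$ on which $\Gamma$ acts freely. Let $D_k$ consist of the points of $\Xi'$ that are lexicographically smallest in their $\Gamma_k$-orbit. The functions $\varphi_\tau=1_{\tau D_k}-1/|\Gamma_k|$, $\tau\in\Gamma_k$, are $k$-fair. Moreover,

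$$\sum_{\tau\in\Gamma_k}\ell_k(P^\nu,\varphi_\tau)=\Big\|P^\nu-\frac1{|\Gamma_k|}\sum_{\tau\in\Gamma_k}\tau P^\nu\Big\|.$$

There are therefore finitely supported probabilities on $\Xi'$ that are asymptotically invariant under all the $\Gamma_k$, hence under $\Gamma$. Identify each $\Gamma$-orbit with $\Gamma$ and add up the masses. This gives asymptotically invariant probabilities on $\Gamma$. □

The upper bounds in Theorem 4 use a randomized rounding that respects several subspaces at once. It takes the place of the partitions in [18]. The function in the next lemma is a box spline [3].

**Lemma 3** *Let $L_1,\dots,L_K\subset\mathbb R^r$ be subspaces spanned by integer vectors. There is a compactly supported Borel function $\Psi\ge0$ with $\sum_{\gamma\in\mathbb Z^r}\Psi(z-\gamma)=1$ for all $z$, and with the following property. If $\gamma$ is drawn with probabilities $\Psi(z-\gamma)$, then for every $k$ the law of the coset $\gamma+L_k$ depends only on $z+L_k$.*

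*Proof* For each $k$, choose a basis of $\mathbb Z^r$ whose first vectors span $L_k$. Let $\Delta_k$ be its half-open parallelepiped, and let $[z]_k$ be the lattice point with $z-[z]_k\in\Delta_k$. Then $[z]_k+L_k$ depends only on $z+L_k$.

Put $\Psi=1_{\Delta_1}*\dots*1_{\Delta_K}$. For each $k$, the number $\Psi(z-\gamma)$ is the probability that $[z-W]_k=\gamma$, where $W$ is a sum of independent uniform vectors on the other parallelepipeds. Both claims follow. □

From now on the assumptions of Theorem 4 are in force, and $C$ denotes constants independent of $\varepsilon$ and $f$.

**Lemma 4** *Let $A:\mathbb R^r\to\mathbb R^d$ be linear, and let the $L_k$ be as in Lemma 3 with $AL_k\subset V_k$. For $\xi\in\operatorname{supp}P$, let $Z(\xi)$ be a random point of a bounded set $\Omega_\varepsilon\subset\mathbb R^r$, with law measurable in $\xi$ and $AZ(\xi)=\xi/\varepsilon$. Assume that, for $k\ge1$ and $\xi-\xi'\in V_k$, the laws of $Z(\xi)+L_k$ and $Z(\xi')+L_k$ differ by at most $C\varepsilon$ in total variation.*

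*Then there is a discretization with $\mathbb E|v(Q)-v(P)|\le C\varepsilon$ for all Lipschitz programs. Its size is at most the number of lattice points within distance $C$ of $\Omega_\varepsilon$.*

*Proof* Let $\vartheta$ be uniform on $[0,1)^r$. Independently, draw $\xi$ from $P$ and then $Z=Z(\xi)$. Draw $\gamma$ with probabilities $\Psi(Z-\vartheta-\gamma)$, and put $\hat\xi=\varepsilon A(\gamma+\vartheta)$. Let $Q$ be the conditional law of $\hat\xi$ given $\vartheta$. It has the stated size, and $|\hat\xi-\xi|\le C\varepsilon$.

The vector $Z-\vartheta-\gamma$ has density $\Psi$ and is independent of $\xi$. Thus $\mathbb EQ$ is the convolution of $P$ with a probability on a ball of radius $C\varepsilon$. Since $p$ has bounded variation, $\|\mathbb EQ-P\|\le C\varepsilon$. Evaluating Borel $X$-valued policies under $Q$ gives

$$\mathbb Ev(Q)\le v(P)+C\varepsilon. \tag{6}$$

Now fix $\vartheta$. Take optimal decision rules $z_k$ for $(SP(Q))$ with finitely many values, and let $Y_k=z_k(H_k\hat\xi)$. For $k\ge1$, this is a function of $\gamma+L_k$. By Lemma 3, its conditional law $\lambda_k(\xi)$ given $\xi$ changes by at most $C\varepsilon$ as $\xi$ moves along $V_k$ within $\operatorname{supp}P$. So $\lambda_k$ is almost surely within $C\varepsilon$ of $\bar\lambda_k=E^P[\lambda_k|\mathcal F_k]$. The same is trivially true for $k=0$.

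Let $x_k$ be the mean of $\bar\lambda_k$. Then $x\in\mathcal N(P)$. Given $\xi$, we can couple $Y$ with a vector $Y'$ whose components have the laws $\bar\lambda_k$, so that $Y\ne Y'$ with probability at most $C\varepsilon$. Jensen's inequality gives

$$f(x(\xi),\xi)\le E[f(Y',\xi)\,|\,\xi]\le E[f(Y,\hat\xi)\,|\,\xi]+C\varepsilon.$$

Hence $v(P)\le v(Q)+C\varepsilon$ for every $\vartheta$. Together with (6), this proves the lemma. □

For the lower bounds, let $\tau_k(Q,J)$ be the total mass obtained by taking the $J$ heaviest atoms of $Q$ from each level set of $h_k$, or all of them if there are fewer.

**Lemma 5** *There is a $c>0$ with the following property for small $\varepsilon$. If $d_k\ge1$ and $\mathbb E|v(Q)-v(P)|\le\varepsilon$ for all Lipschitz programs, then $\mathbb E\tau_k(Q,J)\le1/5$ for $J=\lfloor c\varepsilon^{-d_k}\rfloor$.*

*Proof* Put $\eta=10\varepsilon$ and fix a finite grid in $\mathbb R^d$. Let $x_k$ be a probability vector indexed by the nonempty subsets $S$ of the grid with $|S|\le J$, and let the other decisions be trivial. The integrand

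$$f=\sum_Sx_{k,S}\min\{\operatorname{dist}(\xi,S),\eta\}$$

defines a Lipschitz program.

On each translate of $V_k$, the $\eta$-neighborhood of $S$ has volume at most $CJ\eta^{d_k}$. Since $p$ is bounded and has bounded support, $v(P)\ge\eta(1-CJ\eta^{d_k})$. As the grid increases to a dense set, $v(Q)$ decreases to a limit that is at most $\eta(1-\tau_k(Q,J))$. Therefore

$$\mathbb E\tau_k(Q,J)\le\varepsilon/\eta+CJ\eta^{d_k},$$

which is at most $1/5$ if $c$ is small. □

The last lemma uses three known results on finite sets of real numbers.

- *The Balog–Szemerédi–Gowers theorem* [27, Theorem 2.29]. Let $M\ge2$. Suppose that $G\subset A\times B$ has at least $|A||B|/M$ elements and produces at most $M\sqrt{|A||B|}$ sums. Then there are subsets $A'\subset A$ and $B'\subset B$, of relative size at least $M^{-C}$, with $|A'+B'|\le M^C\sqrt{|A||B|}$.
- *The Plünnecke–Ruzsa inequalities* [27, Chap. 6]. If $|A+B|\le M|B|$, then $|A+A-A|\le M^3|B|$. Also, $|A||B+B'|\le|A+B||A+B'|$.
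- *The theorem of Conlon and Lim* [5]. There is a $c>0$ such that $|B+\lambda B|\ge e^{c\sqrt{\log|B|}}|B|$ for every transcendental $\lambda$.

**Lemma 6** *Let $\lambda$ be transcendental and $J$ large. Let $G\subset\mathbb R^2$ be finite and nonempty. Suppose that every level line of $a$, $b$, $a+b$ or $a+\lambda b$ that meets $G$ contains more than $J$ points $(a,b)$ of $G$. Then $|G|\ge J^2e^{c\sqrt{\log J}}$.*

*Proof* Clearly $|G|>J^2$. Put $M=\max\{2,|G|/J^2\}$, and write $\lesssim$ for inequalities up to a factor $M^C$. Each of the four linear forms takes at most $MJ$ values on $G$.

We claim the following for $t\in\{1,\lambda\}$. Every $G'\subset G$ with $|G'|\gtrsim J^2$ has a subset $G''$ with $|G''|\gtrsim J^2$ whose coordinate projections satisfy $|A''+tB''|\lesssim J$.

First discard the values of $a$ that carry fewer than $|G'|/(2MJ)$ points of $G'$. At least half of $G'$ remains. Apply the Balog–Szemerédi–Gowers theorem to the sums $a+tb$, and then the first Plünnecke–Ruzsa inequality. This gives a set $A_1$ of remaining values with $|A_1|\gtrsim J$ and $|A_1+A_1-A_1|\lesssim J$.

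The part of $G'$ above $A_1$ has $\gtrsim J^2$ points. Discard its poorly represented values of $b$ in the same way. We obtain $G''$ with $|G''|\gtrsim J^2$, in which every $b\in B''$ carries $\gtrsim J$ points.

Each translate $A_1+tb$ with $b\in B''$ thus contains $\gtrsim J$ of the at most $MJ$ values that $a+tb$ takes on $G$. A maximal disjoint family of these translates has $\lesssim1$ members. By maximality, $tB''$ is covered by $\lesssim1$ translates of $A_1-A_1$. Since $A''\subset A_1$, the claim follows.

Apply the claim with $t=1$ and then with $t=\lambda$. The projections $A,B$ of the final set have $\gtrsim J$ elements, and $|A+B|,|A+\lambda B|\lesssim J$. The second Plünnecke–Ruzsa inequality gives $|B+\lambda B|\lesssim|B|$. By the theorem of Conlon and Lim, $\log|B|\le C(\log M)^2$. As $\log J\le\log|B|+C\log M$, we get $\log M\ge c\sqrt{\log J}$. For large $J$ this forces $M=|G|/J^2$. □

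*Proof of Theorem 4* (a) A discretization with at most $J$ scenarios has $\tau_0(Q,J)=1$. Lemma 5 with $k=0$ therefore gives the lower bound.

For the upper bound, put $D=d_1+\dots+d_K$ and $r=d+D$. Define

$$A(t_0,\dots,t_K)=t_0+\sum_{k\ge1}A_kt_k,$$

and let $L_k$ be the coordinate subspace of the block $t_k$. To define $Z(\xi)$, draw $(t_1,\dots,t_K)$ uniformly from $[0,\varepsilon^{-2}]^D$ and solve $AZ=\xi/\varepsilon$ for $t_0$.

If $\xi$ and $\xi+A_kb$ lie in $\operatorname{supp}P$, then $|b|\le C$. Modulo $L_k$, replacing $\xi$ by $\xi+A_kb$ has the same effect as shifting $t_k$ by $-b/\varepsilon$. This changes the law by at most $C\varepsilon$, so Lemma 4 applies. There are at most $C\varepsilon^{-d-2D}$ lattice points near the range of $Z$.

(b) A change of coordinates only alters Lipschitz constants by a fixed factor. We may thus assume that the entries of the $H_k$ lie in a real number field $\mathbb K$, of degree $e$ say. We use the cut-and-project construction of Meyer [14].

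Let the components of $b\in\mathbb R^e$ be a basis of $\mathbb K$ over $\mathbb Q$. Multiplication by $\alpha\in\mathbb K$ is represented by a rational matrix $M_\alpha$ with $b^TM_\alpha=\alpha b^T$. A primitive element of $\mathbb K$ is a simple eigenvalue of its own matrix, and every $M_\alpha$ is a polynomial in that matrix. Hence there is a $w\in\mathbb R^e$ with $b\cdot w=1$ and $M_\alpha w=\alpha w$ for all $\alpha$.

Take $\mathbb R^r=(\mathbb R^e)^d$ and

$$A(z_1,\dots,z_d)=(b\cdot z_j)_{j=1}^d,\qquad Z(\xi)=\varepsilon^{-1}(\xi_1w,\dots,\xi_dw).$$

Let $L_k$ be the kernel of the rational matrix obtained from $H_k$ by replacing each entry $\alpha$ by $M_\alpha$. The eigenvector relations give $AL_k\subset V_k$, $AZ(\xi)=\xi/\varepsilon$ and $Z(V_k)\subset L_k$. So $Z(\xi)+L_k$ is constant along $V_k$, and Lemma 4 applies. The range of $Z$ on $\operatorname{supp}P$ lies in a $d$-dimensional disc of radius $C/\varepsilon$, which has at most $C\varepsilon^{-d}$ lattice points near it.

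(c) In suitable coordinates, the four observations have the level lines of $a$, $b$, $a+b$ and $a+\lambda b$, with $\lambda$ transcendental. Let $Q$ attain $N(\varepsilon)$, and let $J=\lfloor c/\varepsilon\rfloor$. By Lemma 5, some realization of $Q$ has $\sum_k\tau_k(Q,J)\le4/5$, where the sum runs over these four observations.

Whenever a level line contains between $1$ and $J$ of the remaining atoms, delete those atoms, and repeat until no such line is left. Each line is used at most once, so the deleted mass is at most $4/5$. The remaining set is nonempty and satisfies the hypothesis of Lemma 6. Hence $N(\varepsilon)\ge J^2e^{c\sqrt{\log J}}$. □
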